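# A Square-Root Law for Superlinear Convergence in Distributed Asynchronous Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast agents on a static connected undirected graph with reliable links can minimize a sum of strongly convex functions on $\mathbb R^d$ with bounded, Lipschitz Hessians. Each broadcast may carry $B$ numbers at the precision that its sender has reached, plus a fixed overhead. When activation gaps and delays are at most one time unit, we show that the best worst-case asymptotic time to double the number of correct digits is $\Theta\big(D+d\sqrt{D/B}\big)$, where $D$ is the diameter. The constants are absolute. A globally convergent asynchronous Newton-based method attains this time. The lower bound holds for all randomized methods, with unlimited local computation and no span assumption. The same law holds almost surely for Poisson clocks of bounded rates on graphs of bounded degree. For two agents with well-conditioned quadratics, we also show that $a$ digits in $R$ rounds cost $\Theta(da+d^2a/R)$ bits, provided that $a$ exceeds a constant multiple of $\min\{R,d\}\log 2d$.

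**Index Terms:** Distributed optimization, asynchronous algorithms, Newton's method, order of convergence, communication complexity.

## I. Introduction

In many learning and estimation tasks, $n$ agents minimize $\sum_i f_i(x)$ over $x\in\mathbb R^d$. Agent $i$ knows only $f_i$, talks only to its neighbors, and follows its own clock. On a single machine, Newton's method eventually doubles the number of correct digits at every step. On a network, such a step requires the exchange of Hessians, which are $d$ times longer than gradients.

Network Newton methods [1], [2] therefore keep the Hessians local and send only vectors. Mansoori and Wei [1] designed an asynchronous method of this kind, aiming at a superlinear rate. Their analysis concerns a penalized problem and describes a transient quadratic phase, after which the rate is linear again.

This leaves a basic question. What is the highest order of convergence that any distributed method can sustain with messages of a given size? We answer it up to a constant factor in the time needed to double the number of correct digits.

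### A. Related Work

One line of work seeks fast rates through second order information. Zhang, You and Başar [3] obtain global quadratic convergence by flooding all local Hessians, which takes at least $n-1$ rounds of $O(d^2)$-size messages per step. Their variant with $O(d)$-size messages is superlinear, but its order is not quantified. DAve-QN [4] and FedNL [5] are locally superlinear with short messages when a server is available. Other decentralized second order methods rely on inexact averaging [6], [7].

A classical benchmark is Shamanskii's method [8], [9], which reuses one Hessian for $J$ steps and has order $J+1$. With one vector per message and bounded diameter, a cycle takes time of order $d+J$. The best choice of $J$ then doubles the digits in time $\Theta(d/\log d)$.

Our algorithm combines Hessian reuse with three other known ideas: increasing working precision [10], iterative refinement with a low-precision matrix [11], [12], and transmission of residues in place of full numbers [13].

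A second line of work proves lower bounds. Tsitsiklis and Luo [14] showed that $a$ digits require $\Omega(da)$ bits. The multi-round bounds of [15], [16] restrict how iterates are formed. Reference [15] also gives an unrestricted $\Omega(d^2)$-bit bound for one round. The total bit complexity of linear systems and regression is studied in [17], [18], and their matrix–vector query complexity in [19]. These results do not determine the order of convergence. A superlinear method eventually sends far more than $d^2$ bits, and can use them to describe the Hessians ever more precisely.

Our lower bound resembles pointer chasing [20]. It uses a variant of the comparison between internal and external information [21]. It also uses an entropy version of the argument of Drury and Christ for the $k$-plane transform [22], [23], in which a plane is recovered from several points on it.

### B. Our Contribution

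We say that a method has *width* $B$ if an agent whose estimate has $a$ correct binary digits broadcasts at most $Ba+O(1)$ bits at a time. Put
$$T=D+d\sqrt{D/B}. \tag{1}$$
Under the assumptions of Section II we prove the following.

1. There is a globally convergent method of width $B$ that, after a finite start-up, doubles its guaranteed digits every $20T$ time units. This holds on every schedule with gaps and delays at most one (Theorem 4.4).
2. On every connected graph with the synchronous schedule, no method of width $B$ has asymptotic doubling time below $T/72$. This holds for almost every instance from one fixed distribution (Theorem 4.9).
3. Both statements hold almost surely under Poisson clocks, with constants depending on the maximum degree and the clock rates.
4. For $d\ge2$, the lower bound of order $d\sqrt{D/B}$ also applies to the penalized problem of [1] (Corollary 4.10).
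5. For two agents, well-conditioned quadratics and high accuracy, we determine the trade-off between rounds and bits up to constants, with no width condition (Theorem 4.11).

Sending one Hessian takes time $d^2/B$. The second term of (1) is the geometric mean of this time and the latency $D$. For vector messages and bounded diameter, the optimal doubling time is thus $\Theta(\sqrt d)$. To our knowledge, neither side of this bound was known.

The lower bound rests on one inequality. If two agents have exchanged $C$ bits, their latest round can add only $O(C/d^2+\log d)$ digits to what they know about the solution.

Section II states the model, Section III presents the method, and Section IV proves both bounds. Section V concludes.

**Basic Notation and Notions.** Norms are Euclidean or spectral, and $x^{(j)}$ is the $j$th coordinate of $x$. Logarithms are binary, and $\log^+=\max\{\log,0\}$. We write $[y]_\delta$ for entrywise rounding to the nearest multiple of $\delta$. The symbols $H$, $h$, $I(\cdot\,;\cdot)$ and $\mathrm{KL}$ denote entropy, differential entropy, mutual information and relative entropy.

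## II. Problem Formulation

There are $n\ge2$ agents on a static connected undirected graph of diameter $D$. They seek the minimizer $x^*$ of
$$f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\mathbb R^d. \tag{2}$$
The graph and the constants $0<m<M$, $L>0$, $G>0$ are known.

**Assumption 1 (Local functions).** Each $f_i$ is twice differentiable, $mI\preceq\nabla^2f_i\preceq MI$, the Hessian $\nabla^2 f_i$ is $L$-Lipschitz, and $\|\nabla f_i(0)\|\le G$.

When an agent is active, it broadcasts one finite binary string to all its neighbors. Messages arrive reliably and in order, and local computation takes no time. The activation and delivery times form the *schedule*.

**Assumption 2 (Timing).** One of the following holds.

- **(A)** Each agent is active at least once in every interval $(t,t+1]$, and each delay is at most one. An example is the *synchronous schedule*, with activations at times $1,2,\dots$ and delays $1/2$.
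- **(P)** The agents have independent Poisson clocks with rates in $[1,\Gamma]$, and delivery is immediate. All degrees are at most $\Delta$.

A *method* consists of measurable rules that determine each agent's broadcasts and its estimate $x_i(t)$. The rules may use the whole function $f_i$, all messages received, the time, and shared random bits. The number of correct digits of agent $i$ is
$$a_i(t)=\log^+\frac1{\|x_i(t)-x^*\|}.$$

**Definition 1 (Width).** Let $B\ge1$ be an integer. A method has width $B$ if there is a constant $b_0$ such that, on every instance, a broadcast by agent $i$ at time $t$ has at most $b_0+Ba_i(t)$ bits.

**Remark 1.** Some limit on precision is necessary, because one exact real number can encode all of $f_i$. Definition 1 lets the precision grow with the accuracy. A method that sends a few vectors, with word length proportional to its current accuracy, has width $O(d)$. The constant $b_0$ may depend on all the fixed parameters. A fixed word length is treated in Remark 2.

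## III. Asynchronous Newton Method with Coarse Hessians

### A. Background on Communication over a Tree

Fix a breadth-first spanning tree. Its depth is at most $D$.

In an *upward pass*, each agent holds a list of residues modulo a power of two, and the root learns the entrywise sum. Each list is written as a bit string, with the least significant bit of each entry first, and is cut into packets. An agent forwards the sum of its own list and those of its children. The $\ell$th packet of this sum depends only on the first $\ell$ packets of the summands, so it can be sent as soon as these have arrived.

In a *downward pass*, a list held by the root is relayed packet by packet to all agents.

An active agent broadcasts its next packet if that packet is available, and the empty string otherwise. The order of the packets is fixed in advance, so no headers are needed.

### B. The Algorithm

Suppose that the agents know $a$ digits. A Hessian with only $p=a/J$ digits takes about $d^2/(BJ)$ broadcasts to send. Each step with this matrix gains $p$ digits and takes one round trip. The digits therefore double in time about $d^2/(BJ)+JD$, and we choose $J$ to balance these two terms.

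Set
$$J=1+\Big\lceil\frac d{\sqrt{BD}}\Big\rceil,\qquad \theta=\frac{\min\{m,1\}}{16d},$$
and let $p_0$ be the least integer with
$$2^{p_0}\ge\max\Big\{\frac{2L}{d\theta},\ \frac{4(nM+n+2)}\theta\Big\}. \tag{3}$$

> **Algorithm 1**
>
> 1. *Start-up.* Set $p=p_0$. Run rounded gradient descent, with one-bit packets, until all agents share a point $x^0$ with $\|x^0-x^*\|\le2^{-Jp}$.
> 2. Repeat the following *stage*, using packets of $BJp$ bits and $\varepsilon_j=2^{-(J+j)p}$.
>    - (a) By an upward pass, the root obtains $\widehat A=\frac1n\sum_i[\nabla^2f_i(x^0)]_{\theta2^{-p}}$.
>    - (b) For $j=0,\dots,J-1$, the root obtains $\widehat g=\frac1n\sum_i[\nabla f_i(x^j)]_{\theta\varepsilon_{j+1}}$ by an upward pass. It sends the rounded step by a downward pass, and every agent sets $x^{j+1}=x^j-[\widehat A^{-1}\widehat g]_{\theta\varepsilon_{j+1}}$.
>    - (c) Set $x^0\leftarrow x^J$ and $p\leftarrow2p$.
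>
> In step 2, each rounded entry is divided by its grid size, and the resulting integer is sent modulo $2^{2p}$. An agent's estimate is the latest iterate it has computed.

The local gradients need not be small near $x^*$. Their sum is small, however, so a short residue determines it.

## IV. Convergence Analysis

Section IV-A recalls the tools we need, and Section IV-B analyzes Algorithm 1. Section IV-C bounds the progress of one round of an arbitrary protocol. Section IV-D derives the lower bounds.

### A. Preliminaries

We use the chain rules, subadditivity of entropy, and the data processing inequality for relative entropy [24]. If $X$ takes values in a unit cube, then $-h(X\mid Y)\ge0$ is the average relative entropy of its conditional law from the uniform law. We also use the Gibbs inequality
$$\mathbb E_P\,g\le\mathrm{KL}(P\|Q)+\log\mathbb E_Q2^g.$$

**Lemma 4.1.** Let $X\in[0,1]$ with $h(X\mid Y)$ finite, and let $c_1,\dots,c_k$ be real functions of $Y$. For $0<\beta<1$,
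$$\beta\,\mathbb E\log^+\frac1{\min_j|X-c_j|}\le-h(X\mid Y)+\log\frac{2k}{1-\beta}.$$

*Proof.* For every real $c$,
$$\int_0^1\max\{1,|t-c|^{-\beta}\}\,dt\le2\int_0^{1/2}t^{-\beta}dt\le\frac2{1-\beta}.$$
Apply the Gibbs inequality conditionally on $Y$, with $Q$ uniform, and bound the maximum over $j$ by the sum. ∎

### B. Convergence of Algorithm 1

**Lemma 4.2.** Let $p\ge p_0$ and $\varepsilon_j=2^{-jp}\varepsilon_0$. Suppose that $\|x^0-x^*\|\le\varepsilon_0$ and $2L\varepsilon_0\le d\theta2^{-p}$. Then the iterates of steps 2(a)–(b) satisfy $\|x^j-x^*\|\le\varepsilon_j$. All sums and steps are recovered correctly from their residues.

*Proof.* If $\|y-x^*\|\le\varepsilon_0$, then
$$\|\widehat A-\nabla^2f(y)\|\le d\theta2^{-p}+2L\varepsilon_0\le\tfrac m8\,2^{-p}.$$
In particular, $\|\widehat A^{-1}\|\le2/m$.

Assume that $\|x^j-x^*\|\le\varepsilon_j$. Write $\nabla f(x^j)=\bar A(x^j-x^*)$, where $\bar A$ is the average Hessian on the segment from $x^*$ to $x^j$. Then
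$$x^j-\widehat A^{-1}\widehat g-x^*=\widehat A^{-1}(\widehat A-\bar A)(x^j-x^*)-\widehat A^{-1}\big(\widehat g-\nabla f(x^j)\big).$$
The two terms have norms at most $\varepsilon_{j+1}/4$ and $\varepsilon_{j+1}/8$. Rounding the step adds at most $\varepsilon_{j+1}/16$. Hence $\|x^{j+1}-x^*\|\le\varepsilon_{j+1}$.

Since $\|\nabla f(x^j)\|\le M\varepsilon_j$, the integer sums for both the gradient and the Hessian have absolute value at most $n(M2^p/\theta+1)$. The step has norm at most $2\varepsilon_j$, so its integers have absolute value at most $2^{p+1}/\theta$. By (3), all these are at most $2^{2p-2}$. They are therefore determined by their residues modulo $2^{2p}$. ∎

**Lemma 4.3.** Consider a pass with $P$ packets, and suppose that all earlier passes are complete at a stopping time $t$. Under (A), this pass is complete by time $t+2(P+D)$. Under (P), it is complete by a stopping time $t+Y$, where $Y$ is a fixed function of the clocks after $t$ and $\mathbb EY=O(P+D+\log n)$.

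*Proof.* A packet still unsent at time $t$ waits for its sender's previous packet and for the packets of the same index from the children, or from the parent. It is sent at the next activation.

Trace these dependencies back from the last packet, always choosing the latest one. This gives a sequence of at most $P+D$ broadcasts. Consecutive senders are equal or are adjacent in the direction of the pass. Under (A), each broadcast and its delivery take at most two time units.

Such a sequence of senders is determined by its deepest agent and its pattern of repetitions. There are therefore at most $n2^{P+D}$ of them. Under (P), the time $X$ needed to activate a given sequence in order is a sum of at most $P+D$ independent exponential variables of mean at most one. Thus $\mathbb Ee^{X/2}\le2^{P+D}$. The maximum $Y$ over all sequences satisfies $\mathbb EY\le2\ln(n4^{P+D})$. ∎

**Theorem 4.4.** Let Assumption 1 hold. Algorithm 1 has width $B$.

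(i) There is a constant $t_0$, independent of the instance and the schedule, such that under (A)
$$a_i(t)\ge2^{(t-t_0)/(20T)}\qquad\text{for all $i$ and all }t\ge t_0 .$$

(ii) Under (P), almost surely $a_i(t)\ge2^{t/(CT)}$ for all $i$ and all large $t$. Here $C$ depends only on $\Delta$.

*Proof.* For the start-up, begin at $0$ and iterate $x^+=x-[\widehat g/M]_\delta$, where $\widehat g=\frac1n\sum_i[\nabla f_i(x)]_\delta$. We have $\|x^*\|\le G/m$ and
$$\|x^+-x^*\|\le(1-m/M)\|x-x^*\|+d\delta(1+1/M).$$
So the grid $\delta$, the number of steps and the lengths of all transmitted integers can be fixed in advance.

In a stage, $\varepsilon_0=2^{-Jp}\le2^{-2p}$, so (3) gives the hypothesis of Lemma 4.2. The stage raises the guaranteed number of digits from $Jp$ to $2Jp$. Every agent that sends a packet of this stage already has $Jp$ correct digits. Hence Definition 1 holds with $b_0=1$.

A stage has one pass of $\lceil2d^2/(BJ)\rceil$ packets and $2J$ passes of $\lceil2d/(BJ)\rceil$ packets. Put $X=d\sqrt{D/B}$. By Lemma 4.3, under (A) the stage lasts at most
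$$2\Big[(2J+1)(D+1)+\frac{2d^2}{BJ}+\frac{4d}B\Big]\le2\big[(10D+4X)+2X+4X\big]=20T .$$
This proves (i), since $Jp_0\ge2$.

Under (P), we have $\log n=O(D\log2\Delta)$. Applying Lemma 4.3 to successive passes bounds the completion times of the stages by partial sums of i.i.d. variables of mean $O(T\log2\Delta)$. The strong law of large numbers gives (ii). ∎

### C. Information Gained in One Round

Label the agents so that agents 1 and 2 are at distance $D$. Put $\mu=(m+M)/2$. Every other agent has the fixed function $\frac\mu2\|x\|^2$. Agents 1 and 2 each receive a random surface through a hidden point, and this point determines $x^*$.

Let $z=(\xi,\eta)$ be uniform on $[0,1]^q\times[0,1]^q$. Let $\psi_1,\psi_2$ be i.i.d. random maps of $[0,1]^q$ into itself, independent of $z$. The input of agent $i\in\{1,2\}$ is $Y_i=(\psi_i,e_i)$, where
$$e_1=\eta-\psi_1(\xi).$$
We use two families, each with small constants $\zeta,\gamma\in(0,1]$.

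**Family I** ($d\ge2$). Let $q=\lfloor d/2\rfloor$ and $\psi_i(t)=E_it$. The entries of $E_i$ are independent and uniform on $[0,\gamma]$, with $\gamma\le1/q$. Let $e_2=\xi-\psi_2(\eta)$. Write $y_1,y_2\in\mathbb R^q$ for the first two blocks of $x$, and set
$$\begin{aligned}
f_1(x)&=\tfrac\mu2\|x\|^2+\tfrac{n\mu}2\big(\|y_2-E_1y_1-\zeta e_1\|^2-\|y_2\|^2\big),\\
f_2(x)&=\tfrac\mu2\|x\|^2+\tfrac{n\mu}2\big(\|y_1-E_2y_2-\zeta e_2\|^2-\|y_1\|^2\big).
\end{aligned} \tag{4}$$
The Hessians are within $2n\mu q\gamma$ of $\mu I$, and the gradients at $0$ have norm at most $2n\mu\zeta\sqrt q$. So Assumption 1 holds for small $\zeta$ and $\gamma$. The function $f$ is a sum of squares that vanishes at $x^*=\zeta(\xi,\eta)$, with a zero appended if $d$ is odd.

**Family II** ($d\ge1$). Let $q=1$. Fix a smooth $\varphi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. Let $\psi_i(t)=t/2+\omega_i(t)$, where $\omega_1,\omega_2$ are independent copies of
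$$\omega(t)=\gamma\sum_{l\ge1}8^{-l}\sum_{j\in\mathbb Z}c_{l,j}\,\varphi(2^lt-j),$$
and the $c_{l,j}$ are independent and uniform on $[0,1]$. Then $0\le\omega\le\frac12$, and the first two derivatives of $\omega$ are $O(\gamma)$. Let $e_2=1-\eta-\psi_2(\xi)$ and
$$f_i(x)=\tfrac\mu2\|x\|^2+n\mu\zeta^2\int_0^{x^{(1)}/\zeta}\big(\omega_i(t)+e_i-\tfrac12\big)dt,\qquad i=1,2 .$$
Assumption 1 holds if we first choose $\zeta$ small and then $\gamma$ small. Since $\psi_1(\xi)+e_1+\psi_2(\xi)+e_2=1$, the minimizer is $x^*=(\zeta\xi,0,\dots,0)$.

In both families, $Y_1$ and $Y_2$ are conditionally independent given $z$. Every statement about agent 1 also holds for agent 2, after replacing $(\xi,\eta)$ by $(\eta,\xi)$ in Family I and by $(\xi,1-\eta)$ in Family II.

Consider a deterministic protocol in which the two agents speak alternately. The message $\sigma_r$ of round $r$ is a countably valued function of the speaker's input and of $\Pi_{r-1}=(\sigma_1,\dots,\sigma_{r-1})$. Assume that $H(\Pi_r)<\infty$, and define
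$$u_r=I(z;\Pi_r\mid Y_1),\qquad v_r=I(z;\Pi_r\mid Y_2),\qquad w_r=I(z;\Pi_r).$$
These measure what agent 1, agent 2 and an outside observer have learned about $z$.

**Lemma 4.5.** If agent 1 speaks in round $r$, then $u_r=u_{r-1}$. If agent 2 speaks, then $v_r=v_{r-1}$. Moreover, $u_r+v_r\le w_r$ for every $r$.

*Proof.* Suppose that agent 1 speaks. Then $\sigma_r$ is a function of $(Y_1,\Pi_{r-1})$, so $u_r=u_{r-1}$.

The input pairs producing a given transcript form a product set. Hence $Y_1$ and $Y_2$ remain independent given $(z,\Pi_{r-1})$. It follows that
$$\begin{aligned}
v_r-v_{r-1}&=H(\sigma_r\mid Y_2,\Pi_{r-1})-H(\sigma_r\mid z,Y_2,\Pi_{r-1})\\
&\le H(\sigma_r\mid\Pi_{r-1})-H(\sigma_r\mid z,\Pi_{r-1})=w_r-w_{r-1}.
\end{aligned}$$
The other case is symmetric. Summing over the rounds completes the proof. ∎

We next bound the observer's information from above. Let $\mathbf Q$ be the law of a pair $(\psi,e)$, where $\psi$ is distributed as $\psi_1$ and $e$ is independent and uniform on $[-1,1]^q$. We call $\Lambda(t_1,\dots,t_k)$ a *density bound* if it is bounded away from zero and has the following property. For almost all $t_1,\dots,t_k\in[0,1]^q$, the vector $(\psi(t_j)+e)_{j\le k}$ has, under $\mathbf Q$, a density at most $\Lambda(t_1,\dots,t_k)$.

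**Lemma 4.6.** Let $\Pi$ be any discrete random variable of finite entropy. Put $u=I(z;\Pi\mid Y_1)$, $w=I(z;\Pi)$ and $U=-h(\xi\mid Y_1,\Pi)$.

(a) We have $U\le u+q$.

(b) Let $\xi_1,\dots,\xi_k$ be conditionally independent copies of $\xi$ given $(Y_1,\Pi)$. For every density bound $\Lambda$,
$$w\le U+\frac{H(\Pi)+q+\mathbb E\log\Lambda(\xi_1,\dots,\xi_k)}k .$$

(c) Every estimate $\widehat x$ that is a function of $(Y_1,\Pi)$ satisfies
$$\mathbb E\log^+\frac1{\|\widehat x-x^*\|}\le\frac{2u}q+K_0,\qquad K_0=6+\log\frac1\zeta .$$

*Proof.* (a) With respect to $\mathbf Q\otimes\mathrm{Leb}$, the pair $(Y_1,\xi)$ has density $2^q$ on the set $\{\psi(\xi)+e\in[0,1]^q\}$ and zero elsewhere. The chain rule gives
$$\mathrm{KL}(P_{Y_1}\|\mathbf Q)+\big(-h(\xi\mid Y_1)\big)=q .$$
Both terms are nonnegative, so each is at most $q$. Given $Y_1$, the point $z$ is a function of $\xi$. Hence $U=u-h(\xi\mid Y_1)\le u+q$.

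(b) Compare the law of $(Y_1,\xi_1,\dots,\xi_k)$ given $\Pi$ with $\mathbf Q\otimes\mathrm{Leb}^{\otimes k}$. The average relative entropy is
$$I(Y_1;\Pi)+\mathrm{KL}(P_{Y_1}\|\mathbf Q)+kU\le H(\Pi)+q+kU .$$

Now map both laws to the points $z_j=(\xi_j,\psi_1(\xi_j)+e_1)$. The image of the reference law has density at most $\Lambda$. Under the true law, each $z_j$ given $\Pi$ is distributed as $z$ given $\Pi$. Since $h(z)=0$, we have $h(z_j\mid\Pi)=-w$. We may assume that $\mathbb E\log\Lambda<\infty$. Data processing and subadditivity then give
$$H(\Pi)+q+kU\ \ge\ -h(z_1,\dots,z_k\mid\Pi)-\mathbb E\log\Lambda\ \ge\ kw-\mathbb E\log\Lambda .$$

(c) Define
$$U_j=-h\big(\xi^{(j)}\mid\xi^{(1)},\dots,\xi^{(j-1)},Y_1,\Pi\big)\ge0,\qquad\text{so that}\quad\sum_{j=1}^qU_j=U. \tag{5}$$
For each $j\le q$, we have $\|\widehat x-x^*\|\ge\zeta\,|\widehat x^{(j)}/\zeta-\xi^{(j)}|$. By Lemma 4.1 with $\beta=\frac12$, the expectation in (c) is at most $2U_j+4+\log(1/\zeta)$. Average over $j$ and use (a). ∎

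Put $s_r=\max\{u_r,v_r\}/q$. This sequence is nondecreasing, with $s_0=0$. By Lemma 4.6(c), either agent has at most $2s_r+K_0$ correct digits in expectation after round $r$. The next lemma is the main step of the paper.

**Lemma 4.7.** For Family I, with $K_1=\log(16(q+1)/\gamma)$,
$$s_r\le s_{r-1}+\frac{H(\Pi_r)}{q^2}+K_1. \tag{6}$$
For Family II, with $K_2=26+\log(1/\gamma)$,
$$s_r\le6s_{r-1}+6\log\big(H(\Pi_r)+3\big)+K_2. \tag{7}$$

*Proof.* By symmetry, let agent 1 speak in round $r$. Then $u_r=u_{r-1}\le qs_{r-1}$, so it suffices to bound $v_r$. Lemmas 4.5 and 4.6, with $\Pi=\Pi_r$, give
$$v_r\le w_r-u_r\le q+\frac{H(\Pi_r)+q+\mathbb E\log\Lambda(\xi_1,\dots,\xi_k)}k. \tag{8}$$

*Family I.* Take $k=q+1$, and let $V(t_1,\dots,t_k)$ be the square matrix with rows $(1,t_j^\top)$. Under $\mathbf Q$, the $q$ rows of $[\,e\ \ E\,]$ are independent, with densities at most $\gamma^{-q}$. Multiplication by $V$ maps each row to the $k$ values of one coordinate of $\psi+e$. Therefore
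$$\Lambda=\gamma^{-q^2}|\det V|^{-q}$$
is a density bound.

Let $V_j$ be the leading principal minor of order $j+1$ of $V(\xi_1,\dots,\xi_k)$, so that $V_0=1$ and $V_q=\det V$. When $V_{j-1}\ne0$, expansion in the last entry gives
$$V_j=V_{j-1}\big(\xi_{j+1}^{(j)}-c_j\big).$$
Here $c_j$ depends only on $\xi_1,\dots,\xi_j$ and the first $j-1$ coordinates of $\xi_{j+1}$. Given these variables and $(Y_1,\Pi_r)$, the entry $\xi_{j+1}^{(j)}$ has conditional entropy $-U_j$, by (5) and conditional independence. This is finite, so by induction all $V_j$ are almost surely nonzero.

Apply Lemma 4.1 with $\beta=q/(q+1)$ to each factor, and sum over $j$:
$$\frac q{q+1}\,\mathbb E\log\frac1{|\det V|}\le U+q\log(2q+2).$$
Substituting into (8) and using $U\le u_r+q$, we obtain
$$v_r\le u_r+\frac{H(\Pi_r)}{q+1}+2q+1+q\log\frac{2q+2}\gamma\le u_r+\frac{H(\Pi_r)}q+qK_1 .$$
This proves (6).

*Family II.* Take $k=\lceil H(\Pi_r)\rceil+2$. For distinct $t_1,\dots,t_k\in[0,1]$, let $\delta_j=\min_{i\ne j}|t_i-t_j|$. Choose $l_j\ge1$ with $\delta_j/4<2^{-l_j}\le\delta_j/2$.

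At level $l_j$, the bump whose center is nearest to $t_j$ equals $1$ at $t_j$ and vanishes at all the other points. Condition on $e$ and on all coefficients except those of these $k$ bumps. The $k$ values are then independent and uniform on intervals of lengths $\gamma8^{-l_j}$. So
$$\Lambda=\prod_{j=1}^k\frac{64}{\gamma\delta_j^3}$$
is a density bound.

Apply Lemma 4.1 with $\beta=\frac12$ to $\xi_j$, given $(Y_1,\Pi_r)$ and the other copies. This gives $\mathbb E\log(1/\delta_j)\le2U+2\log4k$. By (8),
$$v_r\le2+\log(64/\gamma)+6(u_r+1)+6\log4k .$$
Since $k\le H(\Pi_r)+3$, this proves (7). ∎

### D. Lower Bound on the Doubling Time

Divide time into consecutive bounded intervals. We call them *slots* if no chain of broadcasts within one interval leads from a broadcast of agent 1 to a broadcast of agent 2, or conversely.

**Lemma 4.8.** Fix a schedule and a division into slots. Suppose that at most $(\varrho+o(1))t$ slots meet $(0,t]$, and that they contain at most $(\nu+o(1))t$ broadcasts of agents 1 and 2, where $\varrho,\nu>0$. Then every method of width $B$ satisfies, almost surely and along integer times,
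$$\limsup_{t\to\infty}\frac1t\log\max_ia_i(t)\le
\begin{cases}25\sqrt{B\varrho\nu}\,/d&\text{on Family I},\\ 8\varrho&\text{on Family II}.\end{cases}$$

*Proof.* By Fubini's theorem, we may fix the random bits of the method.

We define a two-party protocol. In round $2j-1$, agent 1 sends all its broadcasts of slot $j$. In round $2j$, agent 2 does the same. The other agents have known functions and can be simulated. By the definition of a slot, the speaker's broadcasts in round $r$, and its estimates at those moments, are functions of its input and $\Pi_{r-1}$.

Let round $r$ contain $N_r$ broadcasts. By Definition 1 and Lemma 4.6(c), each has expected length at most $b_0+B(2s_{r-1}+K_0)$. Strings of length $\ell$ can be encoded in a prefix-free way with $2\ell+1$ bits. Hence, for a constant $\kappa>0$,
$$H(\Pi_r)\le H(\Pi_{r-1})+4BN_r(s_{r-1}+\kappa). \tag{9}$$
In particular, all these entropies are finite by induction.

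Let $t$ lie in slot $j$, and put $R=2j$ and $N=\sum_{r\le R}N_r$. Each estimate at time $t$ is a function of $(Y_1,\Pi_R)$ or of $(Y_2,\Pi_R)$. Thus
$$\mathbb E\max_ia_i(t)\le n(2s_R+K_0). \tag{10}$$

For Family I, set $S_r=s_r+\kappa$ and $P_r=H(\Pi_r)/q^2+K_1$. Then (9) and (6) read
$$P_r\le P_{r-1}+\frac{4BN_r}{q^2}S_{r-1},\qquad S_r\le S_{r-1}+P_r .$$
Fix $\lambda>0$. The first update multiplies $S+P/\lambda$ by at most $1+4BN_r/(q^2\lambda)$, and the second by at most $1+\lambda$. Therefore
$$S_R\le\Big(\kappa+\frac{K_1}\lambda\Big)\exp\Big(\lambda R+\frac{4BN}{q^2\lambda}\Big).$$
With $\lambda=\sqrt{2B\nu/\varrho}\,/q$, the exponent is at most $\big(4\sqrt{2B\varrho\nu}/q+o(1)\big)t$. Since $q\ge d/3$, we get
$$s_R\le2^{(25\sqrt{B\varrho\nu}/d+o(1))t}.$$

For Family II, (9) gives $H(\Pi_r)\le4BN(s_{r-1}+\kappa)$ for $r\le R$. Using $\log(1+s)\le\frac32s$ in (7), we obtain
$$s_r\le15s_{r-1}+6\log(N+1)+O(1).$$
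Hence $s_R=O\big(16^R\log(N+2)\big)\le2^{(8\varrho+o(1))t}$.

In both cases, the claim follows from (10), Markov's inequality and the Borel–Cantelli lemma. ∎

**Theorem 4.9.** Fix the graph, $d$, $B$ and the constants of Assumption 1. There is a distribution on instances satisfying Assumption 1 for which every method of width $B$ has the following properties.

(i) On the synchronous schedule, almost surely
$$a_i(t)\le2^{72t/T}\qquad\text{for all $i$ and all large integers }t .$$

(ii) Under (P), the same holds with $72$ replaced by a constant depending only on $\Delta$ and $\Gamma$.

If $d\ge2$ and $BD\le d^2$, the distribution is supported on quadratic functions.

*Proof.* If $d\ge2$ and $BD\le d^2$, use Family I. In this case $T\le2d\sqrt{D/B}$. Otherwise use Family II, and note that $T\le2D$.

(i) A broadcast of agent 1 at time $t$ cannot affect a broadcast of agent 2 before time $t+D$, and conversely. So the intervals $((j-1)D,jD]$ are slots, with $\varrho=1/D$ and $\nu=2$. The two bounds of Lemma 4.8 are at most $50\sqrt2/T$ and $16/T$. Both are below $72/T$.

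(ii) End a slot at the first moment when a chain of broadcasts made within it has led from one of the two agents to the other. By the strong Markov property, the slot lengths are i.i.d., and they have finite mean.

Such a chain contains $D$ successive activations along a walk starting at agent 1 or agent 2. There are at most $2\Delta^D$ such walks. A slot therefore has length at most $y$ with probability at most
$$2\Delta^D\frac{(\Gamma y)^D}{D!}\le2\Big(\frac{e\Delta\Gamma y}D\Big)^D .$$
This is at most $\frac12$ for $y=D/(4e\Delta\Gamma)$. By the strong law of large numbers, almost every schedule satisfies the hypothesis of Lemma 4.8 with $\varrho=8e\Delta\Gamma/D$ and $\nu=2\Gamma$. Condition on the schedule and apply the lemma. ∎

We now turn to the penalized objective of [1], written in dimension $d$:
$$F(x_1,\dots,x_n)=\tfrac12\sum_{i,j}(I-W)_{ij}\,x_i^\top x_j+\alpha\sum_if_i(x_i).$$
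Here $\alpha>0$, and $W$ is symmetric, nonnegative and stochastic, with positive entries on the edges. The digits of agent $i$ are measured against its own block $x_i^*$ of the minimizer.

**Corollary 4.10.** For $d\ge2$, parts (i) and (ii) of Theorem 4.9 hold for $F$ on a distribution of quadratics, with $T$ replaced by $d\sqrt{D/B}$.

*Proof.* The matrix
$$Z=\big((1+\alpha\mu)I-W\big)^{-1}=\sum_{k\ge0}\frac{W^k}{(1+\alpha\mu)^{k+1}}$$
is positive definite and entrywise positive. By the Cauchy–Schwarz inequality, $y^\top Z^{-1}y\ge (y^{(i)})^2/Z_{ii}$ for $y\in\mathbb R^n$. Equality holds when $y$ is proportional to the $i$th column of $Z$.

In (4), replace the factor $n\mu$ in $f_i$ by $1/(\alpha Z_{ii})$. Replace $E_1$ by $(Z_{22}/Z_{12})E_1$ and $E_2$ by $(Z_{11}/Z_{12})E_2$, keeping $e_1$ and $e_2$. Assumption 1 still holds for small $\zeta$ and $\gamma$. The function $F$ is now a sum of nonnegative terms, all of which vanish at
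$$x_i^*=\zeta\Big(\frac{Z_{i2}}{Z_{22}}\,\xi,\ \frac{Z_{i1}}{Z_{11}}\,\eta\Big),$$
with a zero appended if $d$ is odd.

The inputs $Y_1,Y_2$ are unchanged, and Lemma 4.6(c) holds with a different constant $K_0$. The argument for Family I therefore applies. ∎

Our last result is nonasymptotic and does not use Definition 1. As usual, the transcript of a $C$-bit protocol takes at most $2^C$ values.

**Theorem 4.11.** There is an absolute constant $C_0$ with the following property. Let $d\ge2$, $R\ge1$ and $a\ge C_0\min\{R,d\}\log2d$. Two agents hold quadratics with $\frac12I\preceq\nabla^2f_i\preceq\frac32I$ and $\|\nabla f_i(0)\|\le1$. They exchange at most $R$ alternating messages. A designated agent must then output a point within $2^{-a}$ of $x^*$ with probability at least $\frac12$. The least worst-case number of bits that suffices is
$$\Theta\Big(da+\frac{d^2a}R\Big).$$

*Proof.* For the lower bound, use Family I with $\mu=1$, $\gamma=1/(8q)$ and $\zeta=1/(4\sqrt q)$. Then $K_0,K_1=O(\log2d)$. Fix the random bits of a $C$-bit protocol so that it succeeds with probability at least $\frac12$ on this family.

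Lemma 4.6(c) gives $a/2\le2s_R+K_0$, so $s_R\ge a/5$ when $C_0$ is large. Since $qs_R\le H(\Pi_R)\le C$, we get $C\ge qa/5$. This suffices for $R>d$. For $R\le d$, we have $RK_1\le a/10$. Summing (6) gives $a/5\le RC/q^2+a/10$, and hence $C\ge q^2a/(10R)$.

For the upper bound, we may assume that $R\le d$. Run steps 2(a)–(b) with the designated agent as root, using
$$x^0=0,\qquad \varepsilon_j=2^{1-jp},\qquad J=\lceil R/2\rceil,\qquad p=\lceil(a+1)/J\rceil .$$
The Hessians are constant, so Lemma 4.2 applies with $L=0$ and $p\ge p_0=O(\log2d)$. Send the Hessian together with the first gradient, and omit the last downward message. This uses $2J-1\le R$ messages and at most $2p(d^2+2Jd)=O(d^2a/R+da)$ bits. ∎

For $d=1$ the statement reduces to $\Theta(a)$ bits. One message with rounded coefficients suffices, and counting the possible minimizers gives the lower bound.

**Remark 2.** In the setting of Theorem 4.11, let $a\ge C_0d\log2d$, and let each message consist of $B\le d^2$ words of the fixed length $a$. Then the optimal number of rounds is $\Theta(d/\sqrt B)$. For the lower bound, either $R>d$ or $RBa=\Omega(d^2a/R)$. For the upper bound, take $J=\lceil d/\sqrt B\rceil$ in the protocol above and cut its messages into packets of $Ba$ bits. So the square-root law also appears at a fixed word length.

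## V. Conclusion

We have shown that the optimal doubling time with $B$ numbers per broadcast is $\Theta\big(D+d\sqrt{D/B}\big)$. This holds in the worst case over schedules with unit gaps and delays on every static connected graph. It also holds almost surely under Poisson clocks of bounded rates on graphs of bounded degree. Vector messages therefore suffice for superlinear convergence to the exact minimizer that never reverts to a linear rate. When $d\ge D$, each doubling takes time of order $\sqrt{dD}$, and no use of local Hessians can shorten it by more than a constant factor.

The network results are asymptotic, and we have not optimized the start-up time. Algorithm 1 needs a spanning tree and reliable links. The exact constant in (1), and the optimal doubling time for the penalized problem, are not determined here.
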